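# The limits of Ekeland's principle for properly quasimonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchi, Kassay and Pini obtained $\epsilon$-equilibria on closed sets from a triangle inequality on the bifunction, and compared this assumption with proper quasimonotonicity. We determine how much of their principle survives when the second assumption replaces the first. Our bifunctions vanish on the diagonal, are concave and upper semicontinuous in the first variable, and are lower bounded and lower semicontinuous in the second. On a whole space of dimension $d$, $\epsilon$-equilibria still exist. However, for bifunctions that are uniformly Lipschitz in the first variable, their worst-case distance from a given point has order $\epsilon^{-d}$ instead of $\epsilon^{-1}$, and in $\ell_1^d$ we compute it exactly. Existence fails on every infinite-dimensional normed space. On a closed convex set of finite dimension at least three, the principle holds exactly when the set has neither boundary rays nor asymptotes. In dimension two, only asymptotes are an obstruction.

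*Keywords:* Equilibrium problem; Approximate solution; Ekeland's principle; Proper quasimonotonicity; Continuous convex set

## 1. Introduction

Given a subset $D$ of a real normed space $X$ and a function $f:D\times D\to\mathbb R$, the equilibrium problem asks for

$$\bar x\in D\quad\text{such that}\quad f(\bar x,y)\ge 0,\quad\forall y\in D.\tag{EP}$$

For $\epsilon>0$, a point $\bar x\in D$ is an *$\epsilon$-equilibrium* if $f(\bar x,y)\ge-\epsilon\|\bar x-y\|$ for every $y\in D$.

Bianchi, Kassay and Pini [3, Theorem 2.1] proved a version of Ekeland's principle for (EP) on closed subsets of a Euclidean space; see also Oettli and Théra [10] for complete metric spaces. They assume that $f$ vanishes on the diagonal, is lower bounded and lower semicontinuous in its second variable, and satisfies

$$f(z,x)\le f(z,y)+f(y,x).\tag{1.1}$$

If $f(x_0,\cdot)\ge-\mu$, their theorem gives an $\epsilon$-equilibrium within distance $\mu/\epsilon$ of $x_0$.

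Later work replaced (1.1) by cyclic antimonotonicity, or by a minorant of the form $g(y)-g(x)$ (see [1,2,7]). The same radius $\mu/\epsilon$ occurs in the Brøndsted–Rockafellar property of maximal monotone operators on reflexive spaces (see [6]).

On compact convex sets, solutions of (EP) are commonly obtained from *proper quasimonotonicity*:

$$\max_{y\in A}f(x,y)\ge0\quad\text{for every finite }A\subseteq D\text{ and every }x\in\operatorname{co}(A).$$

Indeed, (EP) is solvable on such a set if $f$ has this property and is upper semicontinuous in its first variable ([4]; [3, Proposition 3.1]). On unbounded sets one adds coercivity [5]. In [3, Remark 3.1] it is shown that this condition and (1.1) are incomparable. This raises the question of whether proper quasimonotonicity also supports an Ekeland principle, with lower boundedness in place of coercivity.

Some quantitative assumption on the first variable is needed. The function $f(x,y)=\max\{y-x,-1\}$ on $\mathbb R\times\mathbb R$ is Lipschitz, lower bounded, properly quasimonotone and quasiconcave in $x$, but it has no $\epsilon$-equilibrium for $\epsilon<1$. We therefore assume concavity. This is automatic for Minty variational inequalities, where $f(x,y)=\langle T(y),y-x\rangle$.

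**Definition 1.1.** Let $D$ be nonempty, closed and convex. A function $f:D\times D\to\mathbb R$ is *admissible* if

(i) $f(x,\cdot)$ is lower bounded and lower semicontinuous for every $x\in D$;

(ii) $f(x,x)=0$ for every $x\in D$;

(iii) $f$ is properly quasimonotone;

(iv) $f(\cdot,y)$ is concave and upper semicontinuous for every $y\in D$.

The set $D$ has the *Ekeland property* if every admissible $f$ has an $\epsilon$-equilibrium for every $\epsilon>0$.

In Section 2 we show that a finite-dimensional space has the Ekeland property, with a radius obtained by iterating the classical estimate once for each dimension. In Section 3 we construct examples showing that this radius is exact in $\ell_1^d$, that a similar lower bound holds for every norm, and that no infinite-dimensional space has the property. In Section 4 we determine all finite-dimensional closed convex sets with the property. For instance, half-planes, quadrants and solid paraboloids have it, whereas half-spaces and octants of $\mathbb R^3$ do not.

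We know of no earlier result of this kind for properly quasimonotone bifunctions. The sets that appear in dimension at least three are the continuous convex sets of Gale and Klee [8]. Asymptotes also govern attainment in Frank–Wolfe type theorems [9].

Throughout, $B(x,r)$ is a closed ball and $a^+=\max\{a,0\}$. We write $h_y=-f(\cdot,y)$. When $\epsilon$ is fixed, we say that $y$ *beats* $x$ if $h_y(x)>\epsilon\|x-y\|$. Thus the $\epsilon$-equilibria are the unbeaten points.

## 2. Ekeland's principle in finite dimension

We begin with the positive result against which the examples will be measured. The fixed point step in its proof is classical. The estimate comes from the elimination argument that follows it.

**Theorem 2.1.** *Let $\dim X=d$, let $D\subseteq C\subseteq X$ be convex sets with $D$ closed, and let $x_0\in D$ and $\epsilon>0$. Let $0=r_0\le r_1\le\dots\le r_d$, with $B(x_0,r_{d-1})\subseteq C$. Assume that $f:C\times D\to\mathbb R$ satisfies the following conditions:*

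(i) *$f(\cdot,y)$ is concave on $C$ and its restriction to $D$ is upper semicontinuous, for every $y\in D$;*

(ii) *$f$ is properly quasimonotone on $D\times D$;*

(iii) *$f(x,y)\ge-\epsilon(r_{k+1}-r_k)$ whenever $0\le k<d$, $x\in B(x_0,r_k)$ and $y\in D$.*

*Then $f$ has an $\epsilon$-equilibrium in $K=D\cap B(x_0,r_d)$.*

**Proof.** If $r_d=0$, then $x_0$ solves (EP). Let $r_d>0$ and suppose that every point of $K$ is beaten.

The points beaten by a given $y$ form a relatively open subset of $K$. Choose finitely many $y_j\in D$ whose sets cover $K$, take a subordinate partition of unity $(\beta_j)$, and put $g(x)=\sum_j\beta_j(x)y_j$. The radial retraction onto $B(x_0,r_d)$ maps $D$ into $K$. By Brouwer's theorem, its composition with $g$ has a fixed point $x\in K$.

The point $g(x)$ is a convex combination of points that beat $x$, so $g(x)\ne x$ by (ii). Hence $\|x-x_0\|=r_d$, and $g(x)-x$ is a positive multiple of $x-x_0$. Carathéodory's theorem for cones gives

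$$x-x_0=\sum_{j\in I}\alpha_j(y_j-x),\qquad |I|\le d,\quad\alpha_j>0,$$

where every $y_j$ with $j\in I$ beats $x$. For $J\subseteq I$ put

$$p_J=x-\sum_{j\in J}\alpha_j(y_j-x),$$

so that $p_I=x_0$ and $p_\emptyset=x$.

Suppose that $J\neq\emptyset$ and $\|p_J-x_0\|\le r_k$ for some $k<d$. With $\alpha=\sum_{j\in J}\alpha_j$ and $z=\alpha^{-1}\sum_{j\in J}\alpha_jy_j$, we have

$$x=\frac{p_J+\alpha z}{1+\alpha}.$$

By (ii), there is $j\in J$ with $h_{y_j}(z)\le0$. Convexity and (iii) now give

$$\epsilon\alpha_j\|y_j-x\|<(1+\alpha)h_{y_j}(x)\le h_{y_j}(p_J)\le\epsilon(r_{k+1}-r_k).$$

Therefore $\|p_{J\setminus\{j\}}-x_0\|<r_{k+1}$.

Starting from $J=I$ and removing the indices one at a time, we obtain $\|x-x_0\|<r_{|I|}\le r_d$, a contradiction. $\square$

For a nondecreasing function $M:[0,\infty)\to[0,\infty)$, define

$$R_0^+=0,\qquad R_{k+1}^+=\frac{M(R_k^+)}{\epsilon}+R_k^+.\tag{2.1}$$

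**Corollary 2.1.** *Let $\dim X=d$ and let $f$ be admissible on $D$.*

(a) *If $D=X$ and $f(x,y)\ge-M(\|x\|)$ for all $x,y$, then $f$ has an $\epsilon$-equilibrium in $B(0,R_d^+)$. Such an $M$ always exists, so $X$ has the Ekeland property.*

(b) *If every $f(\cdot,y)$ is $L$-Lipschitz on $D$ and $f(x_0,\cdot)\ge-\mu$, then $f$ has an $\epsilon$-equilibrium $\bar x$ with*

$$\|\bar x-x_0\|\le\frac\mu\epsilon\sum_{k=0}^{d-1}\Big(\frac L\epsilon+1\Big)^k.$$

**Proof.** For (a), take $r_k=R_k^+$ in Theorem 2.1. The function $\sup_yh_y$ is finite and convex on $X$, hence bounded on balls, and this provides $M$.

For (b), extend $f(\cdot,y)$ to $X$ by the concave $L$-Lipschitz function $x\mapsto\sup_{z\in D}\{f(z,y)-L\|x-z\|\}$. Then apply Theorem 2.1 with $C=X$ and the radii (2.1) for $M(r)=\mu+Lr$. $\square$

## 3. Lower bounds for the distance to an approximate equilibrium

The examples of this section share one construction. Let $q_1,q_2,\dots$ be continuous convex functions on $X$ with $q_j(x)\le M(\|x\|)$. Take $\delta_0\ge0$ and positive weights $\delta_1,\delta_2,\dots$, and put

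$$Z=\delta_0+\sum_{j\ge1}\delta_jq_j^+,\qquad \chi_j=\frac{\delta_jq_j^+}{Z},\qquad f(x,y)=\sum_{j\ge1}\chi_j(y)\big(q_j(y)-q_j(x)\big).\tag{3.1}$$

We assume that $Z>0$ everywhere. If the family is infinite, we also assume that the weights are summable and that the $q_j$ are affine and uniformly bounded on bounded sets.

**Lemma 3.1.** *The function $f$ in (3.1) is continuous and admissible on $X$, and $f(x,y)\ge-M(\|x\|)$. If the $q_j$ are affine and $L$-Lipschitz, then $f(x,y)=\langle T(y),y-x\rangle$, where $T:X\to X^*$ is continuous and pseudomonotone, and $\|T(y)\|\le L$.*

Here pseudomonotonicity means that $\langle T(y),x-y\rangle\ge0$ implies $\langle T(x),x-y\rangle\ge0$.

**Proof.** Continuity, concavity in $x$ and $f(x,x)=0$ are clear. The lower bound follows from $\chi_j(y)q_j(y)\ge0$ and $\sum_j\chi_j\le1$.

The function $Q=\frac12\sum_j\delta_j(q_j^+)^2$ is convex, and the gradient inequality for $s\mapsto\frac12(s^+)^2$ gives

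$$Z(y)f(x,y)\ge Q(y)-Q(x).\tag{3.2}$$

If $x\in\operatorname{co}(A)$ and $y$ maximizes $Q$ on the finite set $A$, then $f(x,y)\ge0$. Thus $f$ is properly quasimonotone.

In the affine case, $T=\sum_j\chi_j\nabla q_j=\nabla Q/Z$. It is pseudomonotone because $\nabla Q$ is monotone and $Z>0$. $\square$

We also need unit vectors $e_j\in X$ and norm-one functionals $\varphi_j\in X^*$ such that

$$\varphi_j(e_j)=1,\qquad\varphi_i(e_j)=0\quad(i<j).$$

They are obtained inductively, by choosing $e_j$ in the intersection of the previous kernels and applying the Hahn–Banach theorem. There are $d$ such pairs if $\dim X=d$, and infinitely many if $X$ is infinite-dimensional. We put $\varphi_0=0$.

In the next theorem, $R_d^-$ is defined by changing one sign in (2.1):

$$R_0^-=0,\qquad R_{k+1}^-=\frac{M(R_k^-)}{\epsilon}-R_k^-.$$

**Theorem 3.1.** *Let $M$ be convex and nondecreasing, with $M(0)>0$ and right derivative $M'(0)>\epsilon$. Assume that one of the following holds:*

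(a) *$X$ is any normed space of dimension $d$, and $0\le R<R_d^-$;*

(b) *$X=\ell_1^d$ and $0\le R<R_d^+$.*

*Then there is a continuous admissible $f$ on $X$, with $f(x,y)\ge-M(\|x\|)$, that has no $\epsilon$-equilibrium in $B(0,R)$. If $M(r)=\mu+Lr$, one can take $f(x,y)=\langle T(y),y-x\rangle$, with $T$ continuous and pseudomonotone and $\|T(y)\|\le L$.*

**Proof.** The numbers $R_d^\pm$ depend continuously on $\epsilon$. Choose $\epsilon'\in(\epsilon,M'(0))$ so that the assumed inequality for $R$ remains true when they are computed with $\epsilon'$. Extend $M$ affinely to the negative half-line, with slope $M'(0)$. Then $M(r)-\epsilon'r$ is convex and increasing on $\mathbb R$.

For $1\le j\le d$, define

$$q_j(x)=\begin{cases}M(\varphi_{j-1}(x))-\epsilon'\varphi_{j-1}(x)-\epsilon'\varphi_j(x)&\text{in case (a)},\\[2pt] M(x_1+\dots+x_{j-1})-\epsilon'x_j&\text{in case (b)}.\end{cases}$$

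In case (b), let $(e_j)$ be the standard basis. In both cases $q_j$ is convex, and the monotonicity of $M(r)-\epsilon' r$ gives $q_j(x)\le M(\|x\|)$. Moreover,

$$q_i(x+te_j)=q_i(x)\quad(i<j),\qquad q_j(x+te_j)=q_j(x)-\epsilon't.\tag{3.3}$$

If $M(r)=\mu+Lr$, the $q_j$ are affine and $L$-Lipschitz.

Suppose that $q_j(x)\le0$ for all $j$. Induction on $j$ gives $\varphi_d(x)>R$ in case (a), and $x_1+\dots+x_d>R$ in case (b). Consequently, at every point of $B(0,R)$ some $q_j$ is positive.

Let $f_\delta$ be given by (3.1), with $\delta_j=\delta^j$ for $1\le j\le d$ and $\delta_0=\delta^{d+1}$. Fix $x\in B(0,R)$, and let $j$ be the first index with $q_j(x)>0$. Put $y=x+te_j$, where $0<t<q_j(x)/\epsilon'$.

By (3.3), $j$ is also the first index with $q_j(y)>0$. Hence $\chi_j(y)\to1$ as $\delta\to0$, and $-f_\delta(\cdot,y)$ tends to $q_j-q_j(y)$ uniformly on $B(0,R)$. Since

$$q_j(x)-q_j(y)=\epsilon't>\epsilon\|x-y\|,$$

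the point $y$ beats a fixed neighbourhood of $x$ in $B(0,R)$ for all small $\delta$. By compactness, a single $\delta$ works for the whole ball. Lemma 3.1 gives the remaining assertions. $\square$

**Remark 3.1.** Let $\rho$ be the infimum of the radii $R$ such that every admissible $f$ on $X$ with $f(x,y)\ge-M(\|x\|)$ has an $\epsilon$-equilibrium in $B(0,R)$. For $M$ as in Theorem 3.1, we have proved that $R_d^-\le\rho\le R_d^+$, and that $\rho=R_d^+$ in $\ell_1^d$.

In particular, for $M(r)=\mu+Lr$ with $\mu>0$ and $L>\epsilon$,

$$\frac\mu\epsilon\sum_{k=0}^{d-1}\Big(\frac L\epsilon-1\Big)^k\le\rho\le\frac\mu\epsilon\sum_{k=0}^{d-1}\Big(\frac L\epsilon+1\Big)^k.$$

Thus $\rho\sim\mu L^{d-1}\epsilon^{-d}$ as $\epsilon\to0$, for every norm. For $M(r)=2e^r$ and $\epsilon=1$, the radius is at least the $d$-fold iterated exponential of $0$. Under (1.1), the radii $\mu/\epsilon$ and $2$, respectively, would suffice in every dimension.

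In infinite dimension, existence itself is lost.

**Theorem 3.2.** *On every infinite-dimensional normed space $X$ there is a continuous pseudomonotone operator $T:X\to X^*$, with $\|T(y)\|\le2$, such that $f(x,y)=\langle T(y),y-x\rangle$ is admissible, satisfies $f(x,y)\ge-1-2\|x\|$, and has no $\frac12$-equilibrium.*

**Proof.** Put $q_j=1+\varphi_{j-1}-\varphi_j$ for $j\ge1$. These functions are affine and $2$-Lipschitz, and they satisfy (3.3) with $\epsilon'=1$. Since $\sum_{j\le n}q_j(x)=n-\varphi_n(x)$, at each point some $q_j$ is positive. Lemma 3.1 therefore applies with $\delta_0=0$ and $\delta_j=10^{-4j}$. It remains to beat an arbitrary $x\in X$.

Choose $m$ maximizing $100^{-j}q_j^+(x)$ over $j$, and put $a=q_m(x)>0$. Then

$$q_j^+(x)\le100^{j-m}a,\quad\forall j.$$

Define $y^0=x$ and $y^j=y^{j-1}+q_j^+(y^{j-1})e_j$ for $1\le j<m$. We have

$$\|y^j-x\|\le3\|y^{j-1}-x\|+100^{j-m}a,$$

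and so $\|y^{m-1}-x\|\le a/97$.

Let $y=y^{m-1}+\frac a2e_m$. By (3.3), $q_j(y)\le0$ for $j<m$. Also,

$$\|y-x\|\le0.52a,\qquad q_m(y)\ge0.47a,\qquad q_m(x)-q_m(y)\ge0.47a.$$

For $j>m$ we have $q_j^+(y)\le2\cdot100^{j-m}a$. Hence $\chi_j(y)=0$ for $j<m$, while

$$\sum_{j>m}\chi_j(y)\le\frac2{0.47}\sum_{k\ge1}100^{-k}<0.05.$$

Since $\sum_j\chi_j(y)=1$, it follows that

$$-f(x,y)\ge0.95\cdot0.47a-0.05\cdot1.04a>0.26a\ge\tfrac12\|x-y\|.\qquad\square$$

**Remark 3.2.** By (3.2), the bifunction of Theorem 3.2 has an exact equilibrium on every nonempty weakly compact set, convex or not, namely any minimizer of $Q$ on that set. Even in a Hilbert space, this does not produce approximate equilibria on the whole space.

## 4. Approximate equilibria on noncompact convex sets

We now drop the Lipschitz assumption of Corollary 2.1(b), and ask which sets have the Ekeland property. In finite dimension the property does not depend on the norm. Passing to the affine hull, we may assume that $D$ has nonempty interior. A *recession direction* of $D$ is a vector $u\ne0$ with $D+\mathbb R_+u\subseteq D$.

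**Theorem 4.1.** *Let $D$ be a closed convex set with nonempty interior in a space $X$ of finite dimension $d$.*

(a) *If $d\le2$, then $D$ has the Ekeland property if and only if $D+\mathbb Ru$ is closed for every recession direction $u$.*

(b) *If $d\ge3$, then $D$ has the Ekeland property if and only if $D+\mathbb Ru=X$ for every recession direction $u$.*

The condition in (a) excludes asymptotes, that is, lines disjoint from $D$ but at distance zero from it. The condition in (b) excludes boundary rays as well.

**Proof of sufficiency.** Let $f$ be admissible. For large $n$, let $x_n$ solve (EP) on $D\cap B(0,n)$; it exists by [3, Proposition 3.1]. Any cluster point of $(x_n)$ solves (EP) on $D$. We may therefore assume that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to u$.

Each closed convex set $\{x\in D:h_y(x)\le0\}$ contains $x_n$ for large $n$, so it has $u$ as a recession direction. By [11, Theorems 8.6 and 8.7], a closed proper convex function is nonincreasing along any recession direction of one of its nonempty sublevel sets. Hence every $h_y$ is nonincreasing along $u$. So is

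$$G=\sup_{y\in D}h_y,$$

which is finite, convex and nonnegative on $D$. We distinguish two cases.

*Case 1: $D+\mathbb Ru=X$.* Use a maximum norm, so that balls are cubes. For every $x\in X$ we have $x+su\in D$ for large $s$, and the limit $G_\infty(x)=\lim_{s\to\infty}G(x+su)$ is finite. Put $r_0=0$ and

$$r_{k+1}=r_k+\epsilon^{-1}\big(1+\max\{G_\infty(v):v\text{ a vertex of }B(0,r_k)\}\big).$$

For large $s$ and all $k<d$, the vertices of $B(su,r_k)$ lie in $D$ and satisfy $G\le\epsilon(r_{k+1}-r_k)$. By convexity, the same holds for all points of these cubes. Theorem 2.1 applies with $C=D$ and $x_0=su$.

*Case 2: $d=2$, and $D+\mathbb Ru$ is closed and different from $X$.* Choose coordinates $(t,c)$ in which $u=(1,0)$ and $D+\mathbb Ru=\mathbb R\times P$, where $P=[0,2H]$ or $P=[0,\infty)$. Use the maximum norm, and suppose that $f$ has no $\epsilon$-equilibrium.

If $P=[0,\infty)$, choose $H>0$ such that $G(t,0)\le\epsilon H/2$ for all large $t$. After a translation in $t$, we may assume that this holds for all $t\ge0$. In either case we may also assume that $[0,\infty)\times[0,2H]\subseteq D$, and that $G$ is bounded there by a constant $M>0$.

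Put $g_y=h_y^+$ and $\Lambda=2M/(\epsilon H)$. Fix $\delta>0$ with $\delta\le\epsilon/2$ and $\delta\Lambda\le\epsilon/4$, and let $T_0=M/\delta$. For $0\le c\le2H$, the function $g_y(\cdot,c)$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,M]$. It is therefore $\delta$-Lipschitz on $[T_0,\infty)$.

Let $T=T_0+M/\epsilon$ and $\Sigma=[T,\infty)\times[0,H]$. Suppose that $y=(t_y,c_y)$ beats $x=(t,c)\in\Sigma$, and put $r=\|x-y\|$. Then $r<M/\epsilon$, so $t_y\ge T_0$, and

$$g_y(t_y,c)>\epsilon r/2.\tag{4.1}$$

In particular, $c_y\ne c$. Call $x$ *high* if it is beaten by some $y$ with $c_y<c$, and *low* if it is beaten by some $y$ with $c_y>c$. The high points and the low points form two relatively open sets that cover $\Sigma$.

If $c_y<c$, convexity on the segment from $y$ to $(t_y,2H)$ gives $g_y(t_y,c)\le M(c-c_y)/H$. Together with (4.1), this yields

$$r\le\Lambda|c-c_y|.\tag{4.2}$$

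If instead $c=H<c_y$, convexity on the segment from $(t_y,0)$ to $y$ gives

$$g_y(t_y,H)\le G(t_y,0)(c_y-H)/H.$$

This again yields (4.2), and it contradicts (4.1) when $P=[0,\infty)$.

*Step 1: we may assume that every point $(t,H)$ with $t\ge T$ is high.* This has just been proved for $P=[0,\infty)$. Let $P=[0,2H]$, and suppose that $(t,H)$ is beaten by $y$ at height $H+b$ and by $y'$ at height $H-b'$, with $b,b'>0$. Let $r,r'$ be their distances from $(t,H)$.

By (4.2), the point $z\in[y,y']$ at height $H$ satisfies

$$|t_z-t|\le\frac{b'r+br'}{b+b'}\le\frac{2\Lambda bb'}{b+b'}\le2\Lambda\min\{r,r'\}.$$

Thus $g_y(z)>0$ and $g_{y'}(z)>0$, contrary to proper quasimonotonicity. By connectedness, the points $(t,H)$ are all high or all low. In the latter case we replace $c$ by $2H-c$.

*Step 2: if $x'=(t',c')\in\Sigma$ is high, and $y\in D$ satisfies $T_0\le t_y\le t'$ and $c_y\ge c'$, then*

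$$g_y(x')\le\delta\Lambda(c_y-c').\tag{4.3}$$

Let $y'$ beat $x'$, with $b'=c'-c_{y'}>0$ and $r'=\|x'-y'\|$, and put $b=c_y-c'$. By (4.2), the point $z\in[y,y']$ at height $c'$ satisfies

$$t_z-t'\le\frac{br'}{b+b'}\le\min\{r',\Lambda b\}.$$

Monotonicity and the Lipschitz bound in $t$ give $g_{y'}(z)\ge g_{y'}(x')-\delta r'>0$. Hence $g_y(z)=0$ by proper quasimonotonicity. The same two properties now give $g_y(x')\le\delta\Lambda b$.

*Step 3: conclusion.* For $t\ge T$, let

$$m(t)=\inf\{c:(t,c)\text{ is high}\}\in[0,H].$$

This function is upper semicontinuous. Fix $t$, and write $m=m(t)$ and $x=(t,m)$. The point $x$ is not high: this follows from openness if $m>0$, and from $D\subseteq\{c\ge0\}$ if $m=0$. So $x$ is beaten by some $y$ with $c_y>m$. Put $r=\|x-y\|$.

If $t_y\le t$, we apply (4.3) to high points $(t,c')$ with $c'\downarrow m$. Lower semicontinuity gives $g_y(x)\le\delta\Lambda r<\epsilon r$, which is impossible. Thus $t_y>t$.

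Let $\psi=g_y(t_y,\cdot)$ on $[0,c_y]$, and put $m'=\min\{m(t_y),c_y\}$. By (4.3), lower semicontinuity and $\psi(c_y)=0$,

$$\psi(m')\le\delta\Lambda(c_y-m').$$

If $m'\le m$, convexity would give $\psi(m)\le\delta\Lambda(c_y-m)\le\epsilon r/4$, contradicting (4.1). Therefore $m'>m$ and $\psi(m')\le\epsilon r/4$. Convexity on $[0,m']$ then gives

$$\frac{\epsilon r}2<\psi(m)\le\Big(1-\frac m{m'}\Big)M+\frac{\epsilon r}4.$$

With $\omega=\epsilon/(4M)$, we obtain

$$m(t)<m'(1-\omega r)\le m(t_y)e^{-\omega(t_y-t)}.$$

Since $t$ was arbitrary, the function $m(t)e^{-\omega t}$ has no maximum on $[T,\infty)$. This is impossible, because it is nonnegative, upper semicontinuous, and tends to zero. $\square$

For the converse we need two lemmas. The first assembles a counterexample from ordered local data.

**Lemma 4.1.** *Let $E\subseteq D$ be nonempty, closed and convex, and let $\lambda:E\to\mathbb R$. Suppose that for each $x\in E$ there are a point $y_x\in E$ and a convex function $k_x:X\to\mathbb R$ such that*

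(i) *$k_x(x)>\|x-y_x\|$ for every $x\in E$, and $\sup_{x\in E}\|x-y_x\|<\infty$;*

(ii) *$k_x(y_{x'})\le0$ whenever $\lambda(y_{x'})\ge\lambda(y_x)$;*

(iii) *$\limsup_{x\in E,\ \|x\|\to\infty}k_x(z)<\infty$ for every $z\in D$.*

*Then $D$ does not have the Ekeland property.*

**Proof.** We first extend the data to $D$. Replacing $\lambda$ by $e^\lambda$, assume that $\lambda>0$ on $E$. For $x\in D\setminus E$, choose $y_x$ strictly between $x$ and a nearest point of $E$, with $\|x-y_x\|\le1$, and put

$$\lambda(x)=-\operatorname{dist}(x,E),\qquad k_x=2\big(\operatorname{dist}(\cdot,E)-\operatorname{dist}(y_x,E)\big).$$

Conditions (i)–(iii) now hold with $D$ in place of $E$.

The set $V_x=\{z\in D:k_x(z)>\|z-y_x\|\}$ is a relatively open neighbourhood of $x$. Cover each compact shell $\{x\in D:n\le\|x\|\le n+1\}$ by finitely many $V_x$ with $x$ in that shell. This gives a set $N\subseteq D$, with finitely many points in each bounded set, such that the $V_x$ with $x\in N$ cover $D$. Define

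$$f(z,y)=-\max\big(\{0\}\cup\{k_x(z):x\in N,\ y_x=y\}\big).$$

By (i), each maximum involves finitely many functions, and $Y=\{y_x:x\in N\}$ is locally finite. Thus $f(\cdot,y)$ is concave and continuous. The function $f(z,\cdot)$ is nonpositive and vanishes outside $Y$, so it is lower semicontinuous. It is lower bounded by (iii). Moreover, $f(y,y)=0$ by (ii).

Let $A\subseteq D$ be finite. If $A\not\subseteq Y$, choose $y\in A\setminus Y$; otherwise, choose $y\in A$ minimizing $\lambda$. In both cases $f(\cdot,y)$ vanishes on $A$, and so it is nonnegative on $\operatorname{co}(A)$. Hence $f$ is admissible. It has no $1$-equilibrium, since the sets $V_x$ with $x\in N$ cover $D$. $\square$

The second lemma shows that it is enough to beat the points of one slowly moving curve. Write $X=\mathbb R\times W$, with norm $|t|+\|w\|$.

**Lemma 4.2.** *Let $\Gamma(s)=(s,w(s))$, $s\ge s_0\ge1$, be a curve in $D$. Suppose that $w$ is bounded and that, for some $\kappa\ge0$,*

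$$\|w(s')-w(s)\|\le\kappa\,\frac{s'-s}{s},\qquad s'\ge s\ge s_0.\tag{4.4}$$

*Suppose also that for each $s\ge s_0$ there are $\hat s\in(s,s+1]$ and an affine function $\ell_s$ on $X$ such that*

(i) *$\ell_s(\Gamma(s))\ge\hat s-s$;*

(ii) *$\ell_s(\Gamma(s'))\le0$ for every $s'\ge\hat s$;*

(iii) *$\limsup_{s\to\infty}\ell_s(z)<\infty$ for every $z\in D$.*

*Then $D$ does not have the Ekeland property.*

**Proof.** Let $E=\{(t,p)\in D:t\ge s_0,\ \|p\|\le\sup_s\|w(s)\|\}$ and $\lambda(t,p)=t$.

For $x=\Gamma(s)$, take $y_x=\Gamma(\hat s)$ and $k_x=(2+\kappa)\ell_s$. Then $\|x-y_x\|\le(1+\kappa)(\hat s-s)<k_x(x)$.

For any other $x\in E$, with first coordinate $s$, take $y_x=\Gamma(s)$ and

$$k_x(t,p)=2\Big(\|p-w(s)\|-\kappa\,\frac{t-s}{s}\Big).$$

Then $k_x(x)=2\|x-y_x\|>0$. By (4.4), $k_x(\Gamma(s'))\le0$ for $s'\ge s$. For fixed $(t,p)$, the values $k_x(t,p)$ are bounded above independently of $s$. Lemma 4.1 now applies. $\square$

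**Proof of necessity in Theorem 4.1.** Let $u$ be a recession direction that violates the stated condition. Write $X=\mathbb R\times W$ with $u=(1,0)$, so that $D+\mathbb Ru=\mathbb R\times P$. Here $P\ne W$ is convex and has nonempty interior. There are three cases.

*Case 1: $P$ is not closed.* After a translation, $0\in\overline P\setminus P$. Fix $a\in\operatorname{int}P$. Then $za\in P$ for $0<z\le1$, and $za\notin P$ for $z\le0$. Hence, for large $t$, the function

$$\gamma(t)=\min\{z:(t,za)\in D\}+\frac1t$$

is well defined and strictly convex, and it decreases to $0$.

Choose $t_1\ge1$ with $(t_1,a)\in D$ and $\gamma(t_1)\le1$. Then $\Gamma(s)=(s,\gamma(s)a)$ lies in $D$ for $s\ge t_1$. Put $s_0=2t_1$. By convexity,

$$0\le\frac{\gamma(s)-\gamma(s')}{s'-s}\le\frac{2\gamma(s/2)}s,\qquad s'>s\ge s_0,\tag{4.5}$$

which gives (4.4).

Put $\hat s=s+1$, and let $\sigma_s$ be the affine function of $t$ that agrees with $\gamma$ at $s-1$ and $s+1$. On the plane $\Pi=\{(t,za):t,z\in\mathbb R\}$, define

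$$\ell_s^0(t,za)=\sigma_s(t)-z.$$

This function is positive at $\Gamma(s)$, and nonpositive at $\Gamma(s')$ for $s'\ge\hat s$.

By (4.5), the slope of $\sigma_s$ is $o(1/s)$, so $\sigma_s\to0$ uniformly on bounded sets. Also, $z$ is bounded away from zero on compact subsets of $D\cap\Pi$. We can therefore choose $n(s)\to\infty$ such that, for large $s$, the function $\ell_s^0$ is negative on $\Pi\cap K_s$, where $K_s=D\cap B(0,n(s))$.

For these $s$, there is an affine extension of $\ell_s^0$ to $X$ that is negative on $K_s$. To see this, take any affine extension $\tilde\ell$ and the quotient map $\pi:X\to X/\Pi$. The compact convex set $(\pi,\tilde\ell)(K_s)$ is disjoint from the ray $\{0\}\times[0,\infty)$. Strict separation gives a linear functional $\xi$ and $\alpha\ge0$ with $\xi\circ\pi+\alpha\tilde\ell<0$ on $K_s$. By compactness we may increase $\alpha$ slightly, so that $\alpha>0$. Then $\tilde\ell+\alpha^{-1}\xi\circ\pi$ is the required extension.

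For the remaining $s$, take any affine extension. Let $\ell_s$ be the positive multiple of the chosen extension with $\ell_s(\Gamma(s))=1$. Each point of $D$ lies in $K_s$ for large $s$, so Lemma 4.2 applies.

*Case 2: $d\ge3$, and $P$ is closed and contains no hyperplane of $W$.* We first find $s_0\ge1$, points $b_n\in P$ and affine functions $c_n$ on $W$, for $n\ge0$, such that

$$(s_0,b_n)\in D,\quad\|b_{n+1}-b_n\|=O(2^{-n}),\quad c_n\ge0\text{ on }P,\quad c_n(b_n)=0,\quad c_n(b_{n+1})=1.\tag{4.6}$$

The set $P$ lies in two half-spaces with linearly independent normals. Hence some two-dimensional plane through an interior point of $P$ meets $P$ in a set $P_0$ that contains no line. The extreme points of the planar set $P_0$ form a nonempty closed set.

Suppose first that this set is uncountable. Then, for some integer $s_0\geq 1$, infinitely many extreme points $p$ satisfy $\|p\|\le s_0$ and $(s_0,p)\in D$. Let $b$ be an accumulation point of them. A line contains at most two extreme points. We can therefore choose the $b_n$ successively among these points, with $\|b_n-b\|\le2^{-n}$, so that $b_{n+1}$ lies off a chosen supporting line of $P_0$ at $b_n$.

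Suppose next that the set of extreme points is countable. By Baire's theorem it has an isolated point $b$. Near $b$, every other boundary point is interior to a boundary segment, so the boundary of $P_0$ there consists of two noncollinear segments issuing from $b$. Choose $b_n\ne b$ alternately on the two segments, with $\|b_n-b\|\le2^{-n}$. Again $b_{n+1}$ lies off a supporting line at $b_n$. All the $b_n$ lie in a triangle contained in $P$, so a common $s_0$ exists.

In both situations, the chosen supporting line at $b_n$ misses $\operatorname{int}P$. It therefore extends to a hyperplane of $W$ that misses $\operatorname{int}P$. This hyperplane cannot contain the plane of $P_0$, and so it does not contain $b_{n+1}$. A suitably normalized equation of it gives $c_n$, and (4.6) follows.

Put $s_n=2^ns_0$, and for $s_n\le s\le s_{n+1}$ define

$$w(s)=b_n+\theta_n(s)(b_{n+1}-b_n),\qquad\theta_n(s)=\frac{e^{s-s_n}-1}{e^{s_n}-1}.$$

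The function $\theta_n$ is convex, increases from $0$ to $1$, and satisfies $\theta_n\le\theta_n'\le2$. By (4.6), the curve $\Gamma(s)=(s,w(s))$ lies in $D$ and $w$ is bounded. Moreover, $\|w'(s)\|=O(1/s)$, which gives (4.4).

For $s_n\le s<s_{n+1}$, put $\hat s=\min\{s+1,s_{n+1}\}$ and

$$\ell_s(t,p)=2\Big(2-\frac{c_n(p)}{\theta_n(\hat s)}-\frac t{\hat s}\Big).$$

On $D$ we have $\ell_s(t,p)\le4+2|t|$. Since $c_n(w(s))=\theta_n(s)\le e^{-(\hat s-s)}\theta_n(\hat s)$, we also have

$$\ell_s(\Gamma(s))\ge2\big(1-e^{-(\hat s-s)}\big)\ge\hat s-s.$$

It remains to check that $\ell_s(\Gamma(s'))\le0$ for $s'\ge\hat s$. If $s'\le s_{n+1}$, both fractions in the definition of $\ell_s$ are at least $1$. If $s'\ge s_{n+2}$, the second is at least $2$. If $s_{n+1}\le s'\le s_{n+2}$, then $c_n(b_{n+2})\ge0$ and the convexity of $\theta_{n+1}$ give

$$\frac{c_n(w(s'))}{\theta_n(\hat s)}\ge c_n(w(s'))\ge1-\theta_{n+1}(s')\ge2-\frac{s'}{s_{n+1}}\ge2-\frac{s'}{\hat s}.$$

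Lemma 4.2 applies again.

*Case 3: $d\ge3$, and $P$ is closed and contains a hyperplane of $W$.* Now $P$ is a half-space or a slab. Choose affine coordinates $(t,v,c,\dots)$ on $X$ such that

$$\{0\le c\le1\}\subseteq D+\mathbb Ru\subseteq\{c\ge0\},$$

and use the $\ell_1$ norm. We work in the three-dimensional subspace where the remaining coordinates vanish. The functions $k_x$ below are defined on all of $X$ and do not depend on those coordinates.

Let $\tau(v)$ be the least $t\ge0$ for which both $(t,v,0)$ and $(t,v,1)$ lie in $D$. This function is finite and convex on $\mathbb R$. Hence $\phi(v)=\tau(v)+e^{2v}$ is strictly convex, and its subgradients tend to $+\infty$ as $v\to+\infty$. Choose $v_0\ge2$ such that $\phi$ is strictly increasing on $[v_0,\infty)$, and put

$$E=\{(t,v,c):v\ge v_0,\ t\ge\phi(v),\ 0\le c\le1\}\subseteq D.$$

On $E$ define

$$\alpha=e^{v/(1+c)},\qquad\beta=ct,\qquad\lambda=\min\{\alpha,\beta\}.$$

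Note that $\beta\le\alpha$ implies $c\le e^{-v}<1$.

For $y\in E$ with $c_y>0$, consider the affine functions

$$A_y(z)=2\Big(1+c_z-\frac{1+c_y}{v_y}\,v_z\Big),\qquad B_y(z)=2\Big(2-\frac{c_z}{c_y}-\frac{t_z}{t_y}\Big).$$

For each $z\in D$, both are bounded above independently of $y$, because $c_z\ge0$, $v_y\geq 2$ and $t_y\geq 1$.

Let $F_y=\{z\in E:\lambda(z)\ge\lambda(y)\}$. If $\alpha(y)\le\beta(y)$, then $\alpha\ge\alpha(y)$ on $F_y$, and so $A_y\le0$ there. If $\beta(y)\le\alpha(y)$, then $c_zt_z\ge c_yt_y$ on $F_y$, and so $B_y\le0$ there by the arithmetic–geometric mean inequality.

We now assign $y_x$ and $k_x$ to each $x=(t,v,c)\in E$. In each of the four situations below, $a>0$ is chosen sufficiently small, depending on $x$. In particular, we require $y_x\in E$ and $\|x-y_x\|\le1$.

1. If $\alpha(x)<\beta(x)$, take $y_x=(t,v,c-a)$, with the strict inequality preserved at $y_x$, and put $k_x=A_{y_x}$. Then $k_x(x)=2a>\|x-y_x\|$.

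2. If $\beta(x)<\alpha(x)$, take $y_x=(t,v,c+a)$, with the strict inequality preserved at $y_x$, and put $k_x=B_{y_x}$. Then $k_x(x)=2a/(c+a)>\|x-y_x\|$.

3. If $\alpha(x)=\beta(x)$ and $t>\phi(v)$, put $\nu=v/(1+c)$, and take
$$y_x=\big(t,\ (1+ce^a)(\nu+a),\ ce^a\big),\qquad k_x=B_{y_x}.$$
Then $\alpha(y_x)=\beta(y_x)$. As $a\to0$,
$$k_x(x)=2a+o(a),\qquad\|x-y_x\|=(1+2c+c\nu)a+o(a).$$
Since $2c+c\nu\le(2+v)e^{-v}<1$, we have $k_x(x)>\|x-y_x\|$ for small $a$.

4. If $\alpha(x)=\beta(x)$ and $t=\phi(v)$, take $y_x=(\phi(v+a),v+a,c)$, so that $\lambda(y_x)>\lambda(x)$. Choose $p\in\partial\phi(v)$, and put
$$\ell(z)=\phi(v)+p(v_z-v)-t_z.$$
On $E$ we have $\ell\le0$, with equality only if $(t_z,v_z)=(t,v)$. Such points satisfy $\lambda(z)\le\lambda(x)$, since $\alpha$ decreases and $\beta$ increases with $c$. The set $\{z\in E:\ell(z)\ge-1\}$ is compact and $F_{y_x}$ is closed. Hence $\ell\le-\eta$ on $F_{y_x}$ for some $\eta\in(0,1]$. Put $k_x=2(\ell+\eta)/\eta$, so that $k_x(x)=2>\|x-y_x\|$.

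In all four situations $k_x\le0$ on $F_{y_x}$. Thus conditions (i) and (ii) of Lemma 4.1 hold.

Condition (iii) remains to be checked only in the fourth situation. There, $\|x\|\to\infty$ forces $v\to\infty$, and hence $p\to\infty$. For fixed $z\in D$, the subgradient inequality gives

$$\ell(z)\le\phi(v_z+1)-p-t_z\to-\infty,$$

so $k_x(z)\le0$ eventually. Lemma 4.1 applies, and the proof of Theorem 4.1 is complete. $\square$

**Remark 4.1.** In finite dimension at least three, the only closed convex cone with nonempty interior that has the Ekeland property is the whole space. In the plane, every such cone has it.

The counterexamples of this section satisfy both semicontinuity assumptions used in [3]. Unlike those of Section 3, they are not continuous in the second variable. By Corollary 2.1(b), no finite-dimensional admissible counterexample can be uniformly Lipschitz in the first variable.
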